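# A Minimax Tour Criterion for the Data Needed in Safety-Critical Control under Actuation Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Barrier Function (CBF) can be enforced on an uncertain plant by learning its derivative with Gaussian Process (GP) regression. Feasibility of the resulting constraint at a given state is well understood. It does not determine which data sets make safety possible, because a controller can keep learning while it runs.

This paper gives a minimax characterization of those data sets in the following setting. Inputs lie in a Euclidean ball, the CBF has a positive margin, and noise acts on the barrier value. The unknown Lie derivatives are Lipschitz functions of a measured operating point, which may follow any path of bounded speed. The data enter through pointwise confidence ellipsoids for the input gain, and the worst case is taken over their centers.

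The criterion is a prize-collecting traveling salesman problem. Each operating point carries a prize proportional to the square of the number of input directions left unresolved there, and travel costs time. For every data set whose confidence ellipsoids vary in a Lipschitz way, this problem determines, within a universal constant factor, the least margin at which some causal controller is safe with high probability. Under the same assumptions, a critical number of input directions may be left unexcited everywhere. Well below that number no prior data are needed. Well above it, either the safety buffer or the experiment time must grow with the packing number of the operating region.

## I. Introduction

### A. Motivation

Castañeda, Choi, Zhang, Tomlin and Sreenath [1] determined when a GP-based CBF constraint is feasible at one state. They presented this as a step toward a larger question, also raised in [2]: what must the distribution of the data satisfy for safety to be guaranteed when the effect of the input is uncertain? They expected the answer to be weaker than persistency of excitation.

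Pointwise feasibility alone cannot settle this question. A controller may enter a region where no input is certified, spend part of its barrier value on learning, and recover the loss afterward. Whether this works depends on how costly each lesson is and how soon the next one can be forced. An answer must therefore account for every adaptive controller, and for the way the gaps in the data are arranged.

### B. Related Work

Later work has mostly supplied sufficient conditions. Event-triggered schemes preserve feasibility once a safe input direction is available [3], [4]. Inclusions learned along the trajectory preserve a robust CBF condition that holds initially [5].

The closest result is that of Capone, Cosner, Ames and Hirche [6]. Assuming a CBF margin and a speed bound, they obtain safety from an uninformative prior by exploring whenever the filter is infeasible. Their required sampling rate grows with the maximal information gain of the kernel, and they give no converse. Their noise level per sample is fixed, so faster sampling supplies information at an unlimited rate. With the process noise considered here, that rate is finite.

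Impossibility results are known for controllers that use no history [7] and for oracle regret under safety constraints [8]. We know of no earlier matching necessary and sufficient conditions, for safety under arbitrary adaptive control, on a general data set.

Several ingredients come from bandit theory:

- Probing and then committing on a ball, and the quadratic dependence on dimension, appear in [9].
- Hypercube lower bounds and Gaussian mixtures of martingales are standard [10, Chs. 20 and 24], as are nets and bump functions for Lipschitz contexts [11].
- Testing a candidate against a known target and restarting on failure is used for satisficing regret in [12].
- The exponents in the threshold (9) agree with the lower bound for drifting linear bandits in [13].

Prize-collecting tours are studied in [14].

### C. Contributions

All results concern the model of Assumptions 1 and 2: ball-constrained inputs, a CBF margin, an operating point of bounded speed, Lipschitz coefficients, and pointwise confidence ellipsoids. Necessity is meant in the worst case over that class.

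The main result, Theorem 1, shows that one tour functional of the GP covariance determines the least workable margin. The constant factor is independent of the data, the kernel and all dimensions. An explicit controller attains the upper bound, and the lower bound covers all causal controllers.

Section VI derives three consequences. It quantifies how far persistency of excitation can be relaxed. It exhibits a transition from needing no data to needing an amount exponential in the dimension of the operating region. Finally, it shows that the same gaps in the data can be harmless or fatal depending on their spacing.

## II. Background

### A. Control Barrier Functions

Consider the control-affine plant
$$dx=(f(x)+g(x)u)\,dt+\Gamma(x)\,dW,\qquad u\in\mathbb R^m,\quad \|u\|\le1,$$
with a known twice continuously differentiable barrier function $B$. Write $B_t=B(x_t)$. A trajectory is *safe* if $B_t>0$ for all $t\ge0$. The initial value $B_0=h>0$ is the *buffer*.

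By Itô's formula, the drift of $B_t$ is $a+b^\top u$, where $b=(L_gB)^\top$ and $a$ is $L_fB$ plus the Itô correction. The best achievable drift is $a+\|b\|$. We say that the CBF has *margin* $\rho$ if $a+\|b\|\ge\rho$.

### B. Model Uncertainty

The coefficients $a,b$ are unknown and depend on a measured *operating point* $s_t$, which may be a function of the state or an exogenous signal. It takes values in a compact geodesic metric space $(S,d)$, such as a box. The constants $\rho,\sigma,L,v>0$ below are known.

**Assumption 1.** The barrier value satisfies
$$dB_t=\big(a(s_t)+b(s_t)^\top u_t\big)\,dt+dM_t,\tag{1}$$
where:

1. $M$ is a continuous local martingale with $d\langle M\rangle_t\le\sigma^2dt$;
2. $s_t$ is adapted and $d(s_t,s_{t'})\le v|t-t'|$;
3. $a$ and $b$ are $L$-Lipschitz, and $a+\|b\|\ge\rho$ on $S$.

The motion of $s_t$ may depend on the inputs in any way. The gain $b$ may vanish or reverse direction. For example, the cruise control model of [1], with Brownian noise on the gap between the cars, has the form (1) with $s$ equal to the ego speed.

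Unlike [1], we bound the input and place the noise in the plant. Since $B_t$ is measured, noise that affected only separate derivative measurements could be avoided by differentiating $B_t$.

## III. Gaussian Process Regression

### A. Confidence Ellipsoids

The affine dot product kernel used in [1] is built from scalar kernels $\kappa_1,\dots,\kappa_{m+1}$. It has a feature map $\varphi(s):\mathbb R^{m+1}\to\mathcal H$ into a Hilbert space, with $\varphi(s)^*\varphi(s')=\operatorname{diag}(\kappa_i(s,s'))$.

For data inputs $(s_j,u_j)$, put $\varphi_j=\varphi(s_j)[1\;\,u_j^\top]^\top$. With regression noise level $\sigma_n$, the posterior covariance of $(a(s),b(s))$ is
$$\varphi(s)^*\mathcal R\,\varphi(s),\qquad \mathcal R=\Big(I+\sigma_n^{-2}\sum_j\varphi_j\varphi_j^*\Big)^{-1}\preceq I.$$
Let $\hat b$ be the predicted gain and $\beta$ the confidence multiplier. The confidence ellipsoid for $b(s)$ is
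$$\mathcal E(s)=\{\hat b(s)+\Psi(s)z:\|z\|\le1\},\tag{2}$$
where $\Psi(s)=\beta\,[\,0\;\,I_m]\,\varphi(s)^*\mathcal R^{1/2}$. In the notation of [1], $\Psi\Psi^*=Q^\top Q$, and the sufficient condition $\lambda_\dagger<0$ says that $0\notin\mathcal E(s)$.

Because $\mathcal R\preceq I$,
$$\|\Psi(s)-\Psi(s')\|^2\le\beta^2\max_i\big(\kappa_i(s,s)-2\kappa_i(s,s')+\kappa_i(s',s')\big).$$
Thus $\Psi$ is Lipschitz for every data set when the kernels are, for instance, squared exponential. We use only the following properties, so other regression methods are also covered.

**Assumption 2.** The center $\hat b$ is bounded and Borel, $\Psi$ is $L$-Lipschitz in operator norm, and $b(s)\in\mathcal E(s)$ for all $s$.

A plant satisfying Assumptions 1 and 2 is *admissible*. If the ellipsoids are valid only with high probability, their failure probability is added to the risk $\delta$ below.

### B. Sufficient Data

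For fixed kernels and $\beta$, the map $\Psi$ depends only on where the data were taken and which inputs were applied. The measured outputs affect only $\hat b$. A condition on the distribution of the data is therefore a condition on $\Psi$.

**Definition 1.** The data are *$(h,\delta)$-sufficient at margin $\rho$* if, for every center $\hat b$, some causal controller keeps every admissible plant with $B_0=h$ safe with probability at least $1-\delta$. The controller knows the ellipsoids (2), observes $(B_t,s_t)$ continuously, and may randomize.

**Definition 2.** The number of *unresolved directions* at $s$ and resolution $\varepsilon>0$ is
$$k_\varepsilon(s)=\#\{\text{eigenvalues of }\Psi(s)\Psi(s)^*\text{ greater than }\varepsilon^2\},$$
counted with multiplicity. We write $\bar k_\varepsilon=\max_s k_\varepsilon(s)$.

Throughout,
$$C_0=10^7,\qquad \varepsilon_-=\rho/C_0,\qquad \varepsilon_+=C_0\rho,\qquad 0<\delta\le 1/10.$$
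The value of $C_0$ is not optimized. The results are scaling laws rather than numerical design rules.

## IV. Proposed Safety Controller

The controller places *sites* along the trajectory. At each site it probes a subspace containing the unresolved directions, and then holds the best input it has found. It starts over only if its running loss at that site becomes too large.

Let $r=\varepsilon_-/L$ and $b_{\max}=\sup_s(\|\hat b(s)\|+\|\Psi(s)\|)$. Choose a step length $\tau>0$ with
$$v\tau\le r/\sqrt m,\qquad b_{\max}\tau\le\sigma^2/\rho.\tag{3}$$
For a site $c\in S$, set
$$k_c=k_{\varepsilon_-}(c),\qquad A_c=10^4\sigma^2k_c^2/\rho.$$
If $k_c\ge1$, let $\mathcal V_c$ be the span of $\hat b(c)$ and the $k_c$ leading eigenvectors of $\Psi(c)\Psi(c)^*$. Let $e_1,\dots,e_q$ be an orthonormal basis of $\mathcal V_c$, so that $q\le2k_c$.

---

**Probe-and-Hold.** Each step lasts $\tau$, unless a failure ends it early.

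1. At the start of a step, select a site $c$ with $d(s_t,c)<r$. If none exists, create and select the site $c=s_t$.
2. If $k_c=0$, apply a unit input that maximizes $\hat b(c)^\top u$.
3. If $k_c\ge1$, resume the open *round* at $c$. If there is none, open one with statistic $\theta=0\in\mathcal V_c$ and account $D=0$.
   - *Probe.* If $\|\theta\|<A_c$ at the start of the step, apply $e_1,-e_1,\dots,e_q,-e_q$, each for time $\tau/(2q)$. Update $d\theta=q\,u_t\,dB_t$.
   - *Hold.* Otherwise apply $u=\theta/\|\theta\|$ and leave $\theta$ unchanged.
   - In both modes update $dD=dB_t-(\rho/4)\,dt$. If $D$ reaches $-7A_c$, the round *fails*. It is discarded and the step ends.

The variables of a site are frozen while another site is selected.

---

The sites are at mutual distance at least $r$, so there are finitely many. Steps cannot accumulate in finite time. If they did, every sufficiently late step would be an entire failed round, during which $B_t-\rho t/4$ falls by $7A_c$. This would contradict continuity.

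## V. Analysis of Data Sufficiency

Finding a good input among $k$ unresolved directions costs a barrier value of order $\sigma^2k^2/\rho$. Once a good input is known, the barrier recovers at a rate of order $\rho$. An adversary should therefore visit many poorly resolved points while spending little time in transit.

**Definition 3.** An *$\varepsilon$-tour* is a finite, possibly empty, sequence $c_1,\dots,c_K\in S$ with all pairwise distances at least $\varepsilon/L$. The *tour value* of the data is
$$H(\varepsilon)=\sup_{\varepsilon\text{-tours}}\left\{\frac{\sigma^2}{\varepsilon}\sum_{i=1}^K k_\varepsilon(c_i)^2-\frac{\varepsilon}{v}\sum_{i=1}^{K-1}d(c_i,c_{i+1})\right\}.\tag{4}$$
Its value at risk $\delta$ is
$$H_\delta(\varepsilon)=H(\varepsilon)+\frac{\sigma^2}{\varepsilon}(1+\bar k_\varepsilon)\ln\frac1\delta.\tag{5}$$

Both functions are nonincreasing. As $\varepsilon$ grows, the prizes shrink, travel becomes more costly, and fewer sequences qualify.

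### A. Necessary Condition

The lower bound also allows for additional raw data. An *experiment of length $T_{\rm exp}$* takes place before deployment and has no safety constraint. During it, the controller chooses both $s$ and $u$ adaptively, with $\|u\|\le1$ and no speed limit. It observes the increments (1) with $M=\sigma W$, where $W$ is a standard scalar Brownian motion.

**Lemma 1 (Necessary condition).** If the data are $(h,\delta)$-sufficient at margin $\rho$, then
$$H_\delta(\varepsilon_+)\le h.$$
If an experiment of length $T_{\rm exp}$ is allowed first, it remains necessary that
$$H(\varepsilon_+)\le h+\varepsilon_+T_{\rm exp}.\tag{6}$$
Both conditions are already necessary for the center $\hat b=0$, even if the controller is told $a$ and the whole path of $s_t$ in advance.

*Proof.* See Appendix. ∎

### B. Sufficient Condition

**Lemma 2 (Sufficient condition).** Apply Probe-and-Hold to any admissible plant. With probability at least $1-\delta$, for all $t\ge0$,
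$$B_t>B_0+\frac{\rho t}{4}-\frac{\sigma^2}{\varepsilon_-}\left[\sum_{c\text{ created by time }t}k_c^2+(1+\bar k_{\varepsilon_-})\ln\frac1\delta\right].\tag{7}$$
Consequently, the data are $(h,\delta)$-sufficient at margin $\rho$ whenever $H_\delta(\varepsilon_-)\le h$.

*Proof.* Inequality (7) is proved in the Appendix. List the sites created by time $t$ in order of creation. They form an $\varepsilon_-$-tour. They lie on the path of $s$ in that order, so the tour has length at most $vt$. Its travel cost in (4) is therefore at most $\varepsilon_-t\le\rho t/4$. Hence (7) gives $B_t>B_0-H_\delta(\varepsilon_-)$. ∎

The confidence term in (7) is paid only once, however many sites are visited. A union bound over sites would add a logarithm of the size of $S$ to every prize, and the two lemmas would no longer match.

**Remark 1 (Use as a safety filter).** The proof of (7) applies up to any stopping time before which the assumptions hold. Suppose they hold only on $\{0\le B\le2h\}$, with $h\ge H_\delta(\varepsilon_-)$. One may run any nominal controller until $B=h$, run a fresh copy of Probe-and-Hold until $B=2h$, and repeat. Each intervention has conditional probability at most $\delta$ of reaching $B=0$.

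### C. Necessary and Sufficient Condition

**Theorem 1 (Tour criterion).** Fix a compact geodesic space $S$, constants $\sigma,L,v,h>0$, a risk $\delta\le1/10$, and any $L$-Lipschitz $\Psi$. For the plant class of Assumptions 1 and 2, let $\rho_*$ be the infimum of the margins at which the data are $(h,\delta)$-sufficient. Let
$$\varepsilon_*=\inf\{\varepsilon>0:H_\delta(\varepsilon)\le h\}.$$
Then
$$\varepsilon_*/C_0\;\le\;\rho_*\;\le\;C_0\,\varepsilon_*.\tag{8}$$
Probe-and-Hold achieves the required safety at every margin $\rho>C_0\varepsilon_*$.

*Proof.* If the data are sufficient at margin $\rho$, Lemma 1 gives $H_\delta(C_0\rho)\le h$, so $C_0\rho\ge\varepsilon_*$. If $\rho>C_0\varepsilon_*$, monotonicity gives $H_\delta(\rho/C_0)\le h$, and Lemma 2 applies. ∎

Up to the constant in (8), the data matter only through the eigenvalue counts $k_\varepsilon(s)$ and their arrangement in $S$. The constant factor is in the margin. The required buffer can change by much more than a constant factor over that range of margins, as the next section shows.

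## VI. Implications for Data Collection

Assumptions 1 and 2 remain in force. Define the *critical number of directions*
$$k^*(\varepsilon)=\left(\frac{\varepsilon^3}{\sigma^2Lv}\right)^{1/2}.\tag{9}$$
At this value, one prize in (4) equals the cost of the shortest permitted leg. For $\Omega\subseteq S$, let $P(\Omega)$ be the largest number of points of $\Omega$ at mutual distance at least $\varepsilon_+/L$.

### A. How Much Excitation Is Needed

**Corollary 1.**

1. Suppose $k:=\bar k_{\varepsilon_-}\le k^*(\varepsilon_-)$. Then the data are $(h,\delta)$-sufficient at margin $\rho$ whenever
$$h\ge\frac{\sigma^2}{\varepsilon_-}\Big(k^2+(1+k)\ln\frac1\delta\Big).$$
2. Suppose $k_{\varepsilon_+}(s)\ge k\ge3k^*(\varepsilon_+)$ on a nonempty connected set $\Omega$. Then sufficiency at margin $\rho$ requires
$$h\ge H(\varepsilon_+)\ge\frac{\sigma^2k^2}{2\varepsilon_+}\,P(\Omega).$$

*Proof.* In case 1, each leg costs at least $\varepsilon_-^2/(Lv)\ge\sigma^2k^2/\varepsilon_-$. It cancels the next prize, so $H(\varepsilon_-)\le\sigma^2k^2/\varepsilon_-$. Apply Lemma 2.

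In case 2, take $P=P(\Omega)$ separated points of $\Omega$. By maximality, the open balls of radius $\varepsilon_+/L$ around them cover $\Omega$. Since $\Omega$ is connected, so is the intersection graph of these balls. Walking around a spanning tree and skipping repeated points gives a tour of length at most $4P\varepsilon_+/L$. Its prizes total at least $P\sigma^2k^2/\varepsilon_+$, and its cost is at most $4/9$ of that amount. Apply Lemma 1. ∎

This confirms, within the present model, the expectation of [1] that persistency of excitation is more than safety needs. On the order of $(\rho^3/(\sigma^2Lv))^{1/2}$ directions may be left unresolved at every point, and the buffer remains independent of the size of $S$. Case 2 shows that this order cannot be improved.

### B. Starting without Data

**Corollary 2.** Suppose the only prior information on the gain is $\|b\|\le b_{\max}$, where $b_{\max}>\varepsilon_+$.

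1. If $m\le k^*(\varepsilon_-)$, no experiment is needed. Within universal constant factors, the least buffer without an experiment is
$$\frac{\sigma^2}{\rho}\,m\Big(m+\ln\frac1\delta\Big),$$
whatever the size and dimension of $S$.
2. If $m\ge3k^*(\varepsilon_+)$, any experiment and controller that keep all admissible plants safe with probability $1-\delta$ satisfy
$$h+\varepsilon_+T_{\rm exp}\ge\frac{\sigma^2m^2}{2\varepsilon_+}\,P(S).$$
For $S=[0,1]^p$, one has $P(S)\ge(L/\varepsilon_+)^p$.

*Proof.* Here $\hat b=0$ and $\Psi=b_{\max}I_m$, so $k_{\varepsilon_\pm}\equiv m$. Case 1 follows from Corollary 1 and from Lemma 1 applied to a one-point tour. Case 2 follows from Corollary 1 and (6). ∎

In case 2, a buffer below half the stated bound forces $T_{\rm exp}$ to be at least of order $P(S)\,m^2\sigma^2/\rho^2$. This is the order of the time needed to estimate the entire vector $b$ to accuracy $\rho$ at every point of the packing. The bound covers adaptive and unsafe experiments, and any use of the raw measurements.

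### C. The Arrangement of the Gaps

Let $m\ge3k^*(\varepsilon_+)$ and let $S$ be a sufficiently long interval. Take a set $Z\subset S$ of $J$ equally spaced points, away from the endpoints, and put
$$\Psi(s)=\big(2\varepsilon_+-L\,d(s,Z)\big)_+I_m.$$
The gain is known except on $J$ identical patches of length $4\varepsilon_+/L$.

If the patches are adjacent, the tour through $Z$ gives $H(\varepsilon_+)\ge J\sigma^2m^2/(2\varepsilon_+)$. The necessary buffer grows linearly in $J$.

Now move the same patches apart. Each contains at most $n_0=4C_0^2+1$ points of an $\varepsilon_-$-tour. If the gaps exceed $n_0v\sigma^2m^2/\varepsilon_-^2$, moving to a new patch costs more than that patch can pay. Then $H(\varepsilon_-)\le n_0\sigma^2m^2/\varepsilon_-$, and a buffer independent of $J$ suffices.

The two fields take the same values on sets of the same measure. Thus neither the worst covariance, nor its average, nor the volume of the poorly resolved set can characterize sufficiency.

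## VII. Conclusion

For the class of Assumptions 1 and 2, a prize-collecting tour through the unresolved directions of the data determines the least margin that permits safety, within a universal factor. The same criterion gives the admissible loss of excitation and the transition between learning online and collecting data throughout the operating region.

The necessity statement is minimax. A favorable GP mean, restricted motion of the operating point, a global reproducing kernel norm bound, or correlations between drift and gain can make a particular problem easier. Sharp criteria that use such information remain open. So do the extensions to other input sets, to a prescribed sampling rate, and to operating points that themselves diffuse.

## Appendix

We use three standard facts [15].

- If two processes have noise $\sigma W$ and bounded causal drifts $\alpha,\alpha'$, Girsanov's theorem gives their likelihood ratio. Their relative entropy on a finite interval is $(2\sigma^2)^{-1}\mathbb E_\alpha\int(\alpha-\alpha')^2dt$.
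- For $\mu>0$, the process $h+\mu t+\sigma W_t$ hits zero with probability $e^{-2\mu h/\sigma^2}$. The process $h-\mu t+\sigma W_t$ hits zero at a time of mean $h/\mu$.
- A nonnegative local martingale started at $1$ reaches $1/\delta$ with probability at most $\delta$ (Ville's inequality).

### Proof of Lemma 1

Write $\varepsilon=\varepsilon_+$, and take $\hat b=0$ and $M=\sigma W$. Closed loops are understood as weak solutions. The operating point will follow a prescribed path, so each plant below is a control-affine system whose state consists of $B$ and a clock. Fix a controller that is safe with probability at least $1-\delta$ for all admissible plants.

**Step 1: a family of admissible plants.** Take an $\varepsilon$-tour $c_1,\dots,c_K$ with all $k_i:=k_\varepsilon(c_i)\ge1$. Set
$$\eta=8\rho,\qquad R=2\eta/L,\qquad \psi_i(s)=\big(1-d(s,c_i)/R\big)_+.$$
Since $\varepsilon\ge4\eta$, the centers are at least $2R$ apart. The open balls $U_i$ of radius $R$ around them are disjoint.

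Let $\varsigma_{il}>\varepsilon$, for $l\le k_i$, be the leading singular values of $\Psi(c_i)$, with orthonormal right singular vectors $w_{il}$. For $z\in\mathbb R^{k_i}$ define
$$\Theta_iz=\eta\sum_l z_lw_{il}/\varsigma_{il},\qquad G_i(s)=\psi_i(s)\Psi(s)\Theta_i.$$
Then $\|\Theta_i\|\le1/4$ and $\|\Psi(c_i)\Theta_iz\|=\eta\|z\|$. For a unit vector $z$, the norm $\|\Psi(s)\Theta_iz\|$ differs from $\eta$ by at most $Ld(s,c_i)/4=\eta\,d(s,c_i)/(2R)$. Therefore
$$\eta\,\psi_i(s)^2\le\|G_i(s)z\|\le\eta\min\{1,\tfrac32\psi_i(s)\}.\tag{10}$$
For any unit vectors $z_i\in\mathbb R^{k_i}$, put
$$a(s)=\rho-\eta\sum_i\psi_i(s)^2,\qquad b(s)=\sum_iG_i(s)z_i.\tag{11}$$
We have $b(s)\in\mathcal E(s)$ because $\|\Theta_i\|\le1$, and $a+\|b\|\ge\rho$ by (10).

On one ball, $b$ has Lipschitz constant at most $L/4+3\eta/(2R)=L$, and $a$ has Lipschitz constant at most $2\eta/R=L$. Moreover, both $\|b(s)\|$ and $|a(s)-\rho|$ are at most $L(R-d(s,c_i))$ on $U_i$, and they vanish outside the balls. The triangle inequality then gives the Lipschitz bound for all other pairs of points. So (11) is admissible along every path of speed at most $v$. The drift $a$ does not depend on the $z_i$.

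**Step 2: the confidence term.** The plant $a\equiv\rho$, $b\equiv0$ is admissible and becomes unsafe with probability $e^{-2\rho h/\sigma^2}$. Hence, with or without an experiment,
$$h\ge\frac{\sigma^2}{2\rho}\ln\frac1\delta\ge\frac{\sigma^2}{\rho}.\tag{12}$$

Suppose now that there is no experiment and $k=\bar k_\varepsilon\ge1$. Apply Step 1 to a single point $c_1$ with $k_1=k$, and keep $s_t=c_1$. Let $\mathbb P_l$ be the law when $z_1$ is the $l$-th coordinate vector. The drift is then $-7\rho+\gamma_l(t)$, where $\gamma(t)=G_1(c_1)^\top u_t$ and $\|\gamma\|\le\eta$.

Let $\mathbb Q$ be the reference law with drift $-7\rho$ and the same controller. The time $\zeta$ at which $B$ hits zero has $\mathbb E_{\mathbb Q}\zeta=h/(7\rho)$. So for some $l$,
$$\frac1{2\sigma^2}\,\mathbb E_{\mathbb Q}\int_0^\zeta\gamma_l^2\,dt\le\frac{\eta^2h}{14\rho k\sigma^2}\le\frac{5\rho h}{k\sigma^2}.$$
Girsanov's theorem and Jensen's inequality give
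$$\delta\ge\mathbb P_l(\zeta<\infty)=\mathbb E_{\mathbb Q}\exp\left(\frac1\sigma\int_0^\zeta\gamma_l\,dW-\frac1{2\sigma^2}\int_0^\zeta\gamma_l^2\,dt\right)\ge e^{-5\rho h/(k\sigma^2)}.$$
The stochastic integral has mean zero because $\mathbb E_{\mathbb Q}\zeta<\infty$. Using (12) when $\bar k_\varepsilon=0$, we obtain in both cases
$$h\ge\frac{\sigma^2}{10\rho}(1+\bar k_\varepsilon)\ln\frac1\delta\ge\frac{2\sigma^2}{\varepsilon}(1+\bar k_\varepsilon)\ln\frac1\delta.\tag{13}$$

**Step 3: the adversary's path.** Allow an experiment of length $T_{\rm exp}\ge0$. Take any $\varepsilon$-tour, of length $\ell$, for which
$$\Lambda:=\frac{\sigma^2}{\varepsilon}\sum_ik_i^2-\varepsilon T'>0,\qquad\text{where }T'=T_{\rm exp}+\ell/v.$$
We will show that $h\ge2\Lambda$. Deleting points with $k_i=0$ does not decrease $\Lambda$, so assume there are none.

Let $s_t$ visit the points in order, moving along geodesics at speed $v$ and stopping at $c_i$ for time
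$$T_i=\frac{\sigma^2k_i^2}{256\eta^2}=\frac{\sigma^2k_i^2}{2^{14}\rho^2}.$$
Afterward it stays at the last point. Put $T=\sum_iT_i$. From $\Lambda>0$ and the value of $C_0$,
$$T'\le\frac{2^{14}T}{C_0^2}\le\frac T{16},\qquad \Lambda\le\frac{2^{14}\rho T}{C_0}\le\frac{\rho T}{600}.\tag{14}$$
In (11), take $z_i=\omega_i/\sqrt{k_i}$, where all entries $\omega_{il}$ are independent uniform signs. From now on, probabilities and expectations include this randomness.

Let $t_i$ be the expected time spent in $U_i$ during the experiment and in transit. The balls are disjoint, so $\sum_it_i\le T'$. Call $i$ *good* if $t_i\le T_i$. The stops at the remaining points last at most $T'$ in total.

**Step 4: little is learned at a good point.** Let $\mathcal F$ be the full record up to the end of the last stop, including the controller's random seed. Let $\mathbb P_\omega$ be its law given $\omega$, and let $\omega^{il}$ denote $\omega$ with entry $(i,l)$ flipped.

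The flip changes the drift by $\pm2(G_i(s_t)^\top u_t)_l/\sqrt{k_i}$, which vanishes outside $U_i$. By (10), for good $i$,
$$\sum_l\mathbb E\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{il}})\le\frac{2\eta^2}{k_i\sigma^2}(t_i+T_i)\le\frac{k_i}{64}.\tag{15}$$

Set $\mu_{il}=\mathbb E[\omega_{il}\mid\mathcal F]$, and let $p_\pm$ be the densities of the record given $\omega_{il}=\pm1$. Then
$$\mathbb E\mu_{il}^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{\mathrm{KL}(p_+\|p_-)+\mathrm{KL}(p_-\|p_+)}2.$$
By joint convexity of relative entropy, the last expression is at most the $l$-th term on the left of (15). Thus $\mathbb E\|\mu_i\|^2\le k_i/64$.

At any time during the stop at a good point, $u_t$ is $\mathcal F$-measurable, so
$$\mathbb E\big[b(c_i)^\top u_t\big]=\frac{\mathbb E\big[\mu_i^\top G_i(c_i)^\top u_t\big]}{\sqrt{k_i}}\le\frac\eta8.\tag{16}$$

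**Step 5: the barrier falls.** Let $X$ be the integral of $b^\top u$ over all stops. We have $X\ge-\eta T$. By (14) and (16),
$$\mathbb EX\le\eta T/8+\eta T'\le\eta T/4.$$
Markov's inequality applied to $X+\eta T$ gives $\mathbb P(X<\eta T/2)\ge1/6$.

During stops, $a=-7\rho$. In transit, the drift is at most $\rho+\eta=9\rho$. Let $t_{\rm end}\le2T$ be the time at which the last stop ends. On the event $\{X<\eta T/2\}$,
$$B_{t_{\rm end}}\le h-7\rho T+4\rho T+\tfrac9{16}\rho T+\sigma W_{t_{\rm end}}\le h-2\rho T+\sigma W_{t_{\rm end}}.$$

Suppose $\rho^2T\ge48\sigma^2$. Chebyshev's inequality gives $\mathbb P(\sigma W_{t_{\rm end}}\ge\rho T)\le1/24$. So $B_{t_{\rm end}}\le h-\rho T$ with probability at least $1/8>\delta$, and the same holds for at least one fixed $\omega$. Safety forces $h>\rho T\ge2\Lambda$.

Suppose instead that $\rho^2T<48\sigma^2$. Then (14) gives $\Lambda\le0.08\,\sigma^2/\rho$, and (12) again yields $h\ge2\Lambda$.

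Taking the supremum over tours gives $h\ge2(H(\varepsilon)-\varepsilon T_{\rm exp})$, which implies (6). When $T_{\rm exp}=0$, averaging this inequality with (13) gives $h\ge H_\delta(\varepsilon)$. Within each family of plants used above, the drift $a$ and the path are fixed, so revealing them changes nothing. ∎

### Proof of Lemma 2

It remains to prove (7). Write $\varepsilon=\varepsilon_-$.

**Step 1: freezing the gain at a site.** If $k_c=0$, put $b_c=\hat b(c)$. Otherwise let $b_c$ be the orthogonal projection of $b(c)$ onto $\mathcal V_c$. By Definition 2, $\|b(c)-b_c\|\le\varepsilon$ in both cases.

While $c$ is selected, $d(s_t,c)\le2r$, so $\|b(s_t)-b_c\|\le3\varepsilon$. The margin condition gives, for $\|u\|\le1$,
$$a(s_t)+b(s_t)^\top u\ge\rho-6\varepsilon-\operatorname{gap}(u)\ge\tfrac34\rho-\operatorname{gap}(u),\tag{17}$$
where $\operatorname{gap}(u)=\|b_c\|-b_c^\top u$. At a site with $k_c=0$, the applied input has gap zero.

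**Step 2: only large noise can make a round fail.** Fix a round at $c$, and write $k=k_c$ and $A=A_c$. Let $\tilde t$ and $\tilde M$ be the time and the increment of $M$ accumulated while this round is active. Let $E_1$ be the event that $\tilde M+\rho\tilde t/4$ reaches $-A$.

If $\|b_c\|\le\rho/8$, every input has gap at most $\rho/4$. By (17), $D\ge\tilde M+\rho\tilde t/4$, so failure implies $E_1$.

Now suppose $\|b_c\|>\rho/8$. Let $t_*$ be the least multiple of $\tau$ with $t_*\|b_c\|\ge2A$. By (3),
$$t_*\|b_c\|\le3A,\qquad \rho t_*\le24A.\tag{18}$$
After a whole number of probing steps, of total duration $t$,
$$\theta=t\,b_c+\Delta+N,\qquad \|\Delta\|\le3\varepsilon t,\tag{19}$$
where $N=q\int u\,dM$, integrated over the probing times of the round.

To verify (19), first freeze $a,b$ at the start of a step. The signs of the inputs cancel $a$. The drift contribution to $\theta$ is then $\tau$ times the projection of the frozen $b$ onto $\mathcal V_c$, which is within $\varepsilon\tau$ of $\tau b_c$. Unfreezing changes the drift of $B$ by at most $2Lv\tau\le2\varepsilon/\sqrt m$. This changes each of the $q\le m$ coordinates of $\theta$ by at most $2\varepsilon\tau/\sqrt m$, and hence changes $\theta$ by at most $2\varepsilon\tau$ in norm.

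Let $E_2$ be the event that $\|N\|^2$ reaches $\rho At_*/400$ within probing time $t_*$. As long as $E_2$ has not occurred, (18) and (19) give $\|N\|\le A/4$ and $\|\Delta\|\le A/4$ at the end of each probing step with $t\le t_*$. At $t=t_*$ this would give $\|\theta\|\ge3A/2$. So probing lasts at most $t_*$.

If holding begins after probing time $t$, then $t\|b_c\|\ge A/2$, and so $t\ge t_*/6$. Using $2\|tb_c\|\|\theta\|\le\|tb_c\|^2+\|\theta\|^2$, we find
$$\operatorname{gap}\Big(\frac{\theta}{\|\theta\|}\Big)\le\frac{\|\theta-tb_c\|^2}{2t\|\theta\|}\le\frac{\|N\|^2+\|\Delta\|^2}{tA}\le\frac{6\rho}{400}+\frac{216\,\varepsilon^2}{\rho}\le\frac\rho4.$$
During probing, the gap is at most $2\|b_c\|$, and its time integral is at most $6A$. By (17), until $E_2$ occurs,
$$D\ge\tilde M+\rho\tilde t/4-6A.$$
Thus a round can fail only when $E_1$ or $E_2$ has occurred.

**Step 3: a martingale that detects failure.** Let $\lambda_1=\rho/(2\sigma^2)$ and define
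$$Z_1=\exp\big(-\lambda_1\tilde M-\tfrac12\lambda_1^2\langle\tilde M\rangle\big),$$
stopped when $E_1$ occurs. Since $\langle\tilde M\rangle\le\sigma^2\tilde t$, its value at that moment is at least $e^{\lambda_1A}=e^{5000k^2}$.

If $\|b_c\|\le\rho/8$, set $Z_2=1$. Otherwise stop $N$ at probing time $t_*$ or when $E_2$ occurs. Each basis direction receives a fraction $1/q$ of every complete probing step. Hence the matrix quadratic variation satisfies $\langle N\rangle\preceq wI$ on $\mathcal V_c$, where $w=q\sigma^2t_*$.

Average the martingales $\exp(\xi^\top N-\frac12\xi^\top\langle N\rangle\xi)$ over a centered Gaussian $\xi\in\mathcal V_c$ with covariance $I/w$. This gives the martingale
$$Z_2=\det\big(I+\langle N\rangle/w\big)^{-1/2}\exp\Big(\tfrac12N^\top(wI+\langle N\rangle)^{-1}N\Big)\ge2^{-q/2}e^{\|N\|^2/(4w)}.$$
When $E_2$ occurs, the bound $q\le2k$ gives $Z_2\ge2^{-k}e^{25k/8}\ge e^{2.4k}$.

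Consequently, $Z=(Z_1+Z_2)/2$ is a nonnegative continuous local martingale. It equals $1$ until the round opens. If the round fails, then from that time onward
$$Z\ge e^{2.4k}/2\ge e^k+1.\tag{20}$$
Moreover, $Z-1$ is a stochastic integral against $M$ whose integrand vanishes whenever the round is inactive.

**Step 4: combining all rounds.** Let
$$\lambda=\frac{\rho}{10^4\sigma^2(1+\bar k_\varepsilon)},$$
so that $\lambda A_c\le k_c$ at every site. For each round define
$$Y=e^{-\lambda A}+(1-e^{-\lambda A})Z.$$
This local martingale starts at $1$ and is always at least $e^{-\lambda A}$. After a failure, (20) gives
$$Y\ge e^{-\lambda A}+(1-e^{-\lambda A})(e^{\lambda A}+1)=e^{\lambda A}.$$

Next consider the times spent at sites with $k_c=0$. Let $t^0$, $M^0$ and $D^0$ be the increments of $t$, $M_t$ and $B_t-\rho t/4$ accumulated over those times. By (17), $D^0\ge M^0+\rho t^0/4$. With $\lambda_0=\lambda/7\le\rho/(2\sigma^2)$, we therefore have
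$$Y^0:=\exp\big(-\lambda_0M^0-\tfrac12\lambda_0^2\langle M^0\rangle\big)\ge e^{-\lambda D^0/7}.$$

Multiply $Y^0$ by the processes $Y$ of all rounds. On each bounded time interval, only finitely many factors differ from $1$. The factors are driven by $M$ on disjoint sets of times, so their covariations vanish, however the visits to the sites are interleaved. The product is thus a nonnegative local martingale started at $1$. By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$ forever. We work on that event.

At time $t$, let $F$ be the sum of $A$ over all failed rounds, and let $O=\sum_cA_c$ over the sites created so far. Each site has at most one open round. Taking the logarithm of the product gives
$$-D^0/7+F-O<\lambda^{-1}\ln(1/\delta).$$
The increment $B_t-B_0-\rho t/4$ equals $D^0$ plus the accounts of all rounds. A failed round has account $-7A$, and an open round has account greater than $-7A$. Therefore
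$$B_t-B_0-\frac{\rho t}4\ge D^0-7F-7O>-14\,O-\frac7\lambda\ln\frac1\delta.$$
Substituting the values of $A_c$ and $\lambda$, and using $14\cdot10^4\le C_0$, proves (7). ∎
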